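\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathcal N}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gr}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\textsc{A note on Bauschke's demiclosedness theorem:
counterexamples for sums of accretive operators in uniformly convex spaces}}
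\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
H.H.\ Bauschke proved in 2009 that, in Hilbert space, weak limits of
approximate primal-dual solutions for a sum of maximal monotone operators are
exact solutions, whether or not the sum is maximal. His argument rests on
Browder's demiclosedness principle, which holds in every uniformly convex
Banach space. We show that his result does not extend to m-accretive operators
on uniformly convex and uniformly smooth spaces. It fails for a real analytic
norm arbitrarily close to that of $\ell_2$, even with an m-accretive sum. In
uniformly convex and uniformly smooth spaces the primal limit is still a zero
of the sum when the sum is m-accretive, but without this assumption there may
be no zero at all. A zero is guaranteed throughout the class of spaces with
moduli of smoothness and convexity of power types $p$ and $q$ if and only if
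$p=q=2$.
\end{abstract}

\noindent
In what follows, $X$ is a uniformly convex and uniformly smooth real Banach
space. Its \emph{duality mapping} $J\colon X\to X^*$ is the gradient of
$\frac12\|\cdot\|^2$; on bounded sets, $J$ is uniformly continuous and
uniformly monotone. An operator $A\colon X\To X$ is \emph{accretive} if
$\scal{u-v}{J(x-y)}\geq0$ for all $(x,u),(y,v)\in\gr A$ or, equivalently, if
$\|x-y\|\leq\|x-y+\lambda(u-v)\|$ for all such pairs and all $\lambda>0$. It
is \emph{m-accretive} if, in addition, $\Id+\lambda A$ is surjective for some,
and then for every, $\lambda>0$. Such an operator has no proper accretive
extension, and every Lipschitz accretive mapping $X\to X$ is m-accretive; see
\cite{Barbu}. In Hilbert space, m-accretive means maximal monotone. We write
$\zer A=A^{-1}0$, and $(e_n)$ is the standard basis of $H=\ell_2$.

For $1<p\leq2\leq q<\infty$, we call $X$ \emph{$p$-smooth} if its modulus of
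smoothness is at most a multiple of $\tau^p$, and \emph{$q$-convex} if its
modulus of convexity is at least a positive multiple of $\tau^q$.

\begin{fact}\label{f:geom} The following hold.
\begin{enumerate}
\item $X$ is $p$-smooth if and only if $X^*$ is $\frac{p}{p-1}$-convex
\textup{\cite[Section~1.e]{LT}}.
\item If $X$ is $2$-smooth and $q$-convex and $2\leq\gamma\leq q$, then so is
$\ell_\gamma(X)$ \textup{\cite{Figiel}}.
\item $X$ is $2$-smooth and $2$-convex if and only if $J$ is Lipschitz and
strongly monotone \textup{\cite{Xu}}.
\end{enumerate}
\end{fact}

Let $A_1,\ldots,A_m$ be m-accretive on $X$. We are concerned with sequences
that satisfy, for all $i$ and $j$,
\begin{equation}\label{e:KT}
\begin{gathered}
(x_{i,n},y_{i,n})\in\gr A_i,\qquad (x_{i,n},y_{i,n})\weakly(z,w_i),\\
y_{1,n}+\cdots+y_{m,n}\to0,\qquad x_{i,n}-x_{j,n}\to0,
\end{gathered}
\end{equation}
and with three possible conclusions, each of which implies the next:
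\begin{itemize}
\item[(a)] $w_i\in A_iz$ for every $i$;
\item[(b)] $z\in\zer(A_1+\cdots+A_m)$;
\item[(c)] $\zer(A_1+\cdots+A_m)\neq\varnothing$.
\end{itemize}
In Hilbert space, Eckstein and Svaiter \cite[Proposition~A.1]{ES} derived (a)
from \eqref{e:KT} when the sum is maximal monotone, and Bauschke
\cite[Corollary~3]{B09} did so with no assumption on the sum.
Theorem~\ref{t:dual} and Corollary~\ref{c:nozero} below are counterexamples to
(a) and (c) in Banach space, and Theorem~\ref{t:pos} records what survives.

For a linear projection $\Pi$ on $X$, set $\NC_\Pi x=\ker\Pi$ if
$x\in\ran\Pi$, and $\NC_\Pi x=\varnothing$ otherwise. For an orthogonal
projection, this is the normal cone operator of $\ran\Pi$.

\begin{lemma}\label{l:cone}
Let $\Pi$ be a norm-one projection on $X$ whose range $C$ is a Hilbert space
in the norm of $X$, and let $W\colon C\to C$ be bounded, linear and monotone.
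Then $W+\NC_\Pi$ is m-accretive.
\end{lemma}
\begin{proof}
The graph is linear. For $x\in C$, $u\in\ker\Pi$ and $\lambda>0$, we have
$\|x+\lambda(Wx+u)\|\geq\|x+\lambda Wx\|\geq\|x\|$. The range of
$\Id+W+\NC_\Pi$ is $C+\ker\Pi=X$.
\end{proof}

Both counterexamples come from one construction. We perturb a Hilbert norm so
that, for a suitable linear operator $L$, the quantity $\scal{Lh}{Jh}$ grows
at least \emph{linearly} with the distance from $h$ to a subspace. This growth
absorbs an arbitrary small Lipschitz term transversal to that subspace.

Let $E=H\times H\times\RR$, with generic element $h=(s,t,r)$. The Hilbert
norms of $H$ and $E$, and the associated operator norms, are written
$|\cdot|$, and $E$ is paired with itself by the inner product. Put
$Ph=(s,0,0)$ and $Qh=(0,t,r)$. Fix $0<\eps\leq1/128$ and a self-adjoint
operator $K$ on $H$ with $0\leq K\leq\Id$. Define
\begin{equation}\label{e:norm}
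\varphi(h)=\frac{\scal{s}{t}\,|Qh|^2}{\sqrt{|h|^2|Qh|^2+\scal{Ks}{s}^2}},
\qquad
\|h\|_K^2=|h|^2+2\eps\varphi(h),
\end{equation}
where $\varphi(h)=0$ if $Qh=0$. For $a\in H$, define
\begin{equation}\label{e:L}
L_ah=\big(\eps Ks-t,\;s+t,\;r+\scal{a}{s}\big).
\end{equation}

\begin{lemma}\label{l:norm}
The function $\|\cdot\|_K$ is a $2$-smooth and $2$-convex norm on $E$, which
is real analytic on $E\smallsetminus\{0\}$ if $K$ is injective. Denote its
duality mapping by $J_K$. Then, for every $h\in E$:
\begin{enumerate}
\item $\big|\|h\|_K^2-|h|^2\big|\leq2\eps|Qh|^2$; in particular,
$\|h\|_K\geq|Ph|=\|Ph\|_K$.
\item $J_K-\Id$ is $64\eps$-Lipschitz for $|\cdot|$, and
$|J_Kh-h|\leq6\eps|Qh|$.
\item $\scal{L_ah}{J_Kh}\geq\frac{\eps}{4}|h||Qh|$ whenever $|a|\leq\eps/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\omega=|Qh|$, $b=\scal{s}{t}$, $\kappa=\scal{Ks}{s}$,
$D=|h|^2\omega^2+\kappa^2$ and $\sigma=\sqrt D$, so that
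$\varphi=b\omega^2D^{-1/2}$. We evaluate derivatives at a point with $|h|=1$
and $\omega>0$. There $|b|\leq\omega\leq1$, $0\leq\kappa\leq1$ and
$\sigma^2=\omega^2+\kappa^2$. The product rule gives
\begin{gather*}
|b\omega^2|\leq\omega^3,\qquad
|\nabla(b\omega^2)|\leq3\omega^2,\qquad
|\nabla^2(b\omega^2)|\leq7\omega,\\
|\nabla D|\leq4(\omega+\kappa)\leq6\sigma,\qquad |\nabla^2D|\leq24.
\end{gather*}
Hence $|\nabla D^{-1/2}|\leq3\sigma^{-2}$ and
$|\nabla^2D^{-1/2}|\leq39\sigma^{-3}$. Since $\omega\leq\sigma$,
\begin{equation}\label{e:bounds}
|\varphi(h)|\leq|Qh|^2,\qquad
|\nabla\varphi(h)|\leq6|Qh|,\qquad
|\nabla^2\varphi(h)|\leq7+18+39=64.
\end{equation}
As $\varphi$ is homogeneous of degree two, \eqref{e:bounds} holds whenever
$Qh\neq0$. By the first two bounds, $\varphi$ is continuously differentiable
on $E$, with zero gradient on $\ker Q$. A segment not contained in $\ker Q$
meets $\ker Q$ at most once, so $\nabla\varphi$ is $64$-Lipschitz.

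The gradient $\Id+\eps\nabla\varphi$ of $\frac12\|\cdot\|_K^2$ is therefore
Lipschitz and strongly monotone. Thus $\|\cdot\|_K^2$ is convex. It is also
even, homogeneous of degree two, and positive off the origin. So $\|\cdot\|_K$
is a norm, and it is $2$-smooth and $2$-convex by Fact~\ref{f:geom}(iii).
Items (i) and (ii) follow as well. If $K$ is injective, then the polynomial
$D$ is positive on $E\smallsetminus\{0\}$, which gives analyticity.

We turn to (iii). If $Qh=0$, its left side is $\eps\kappa\geq0$. So assume
again that $|h|=1$ and $\omega>0$. Put $Sh=(-t,s,0)$. The derivatives of $b$,
$\omega^2$, $|h|^2$ and $\kappa$ in the direction $Sh$ are $|s|^2-|t|^2$,
$2b$, $0$ and $-2\scal{Ks}{t}$, respectively. Therefore
\[
\scal{Sh}{\nabla\varphi(h)}
=\frac{(|s|^2-|t|^2)\omega^2}{\sigma}
+\Big(\frac{2b^2}{\sigma}-\frac{b^2\omega^2}{\sigma^3}\Big)
+\frac{2b\omega^2\kappa\scal{Ks}{t}}{\sigma^3}.
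\]
The first term is at least $\omega^2/\sigma-2\omega^2$, because
$|s|^2-|t|^2\geq1-2\omega^2$. The second is nonnegative. The third has modulus
at most $2\omega^4\kappa/\sigma^3\leq2\omega^2$. Moreover,
$\omega^2/\sigma\geq\omega^2/(\omega+\kappa)\geq\omega-\kappa$. Thus
\begin{equation}\label{e:gain}
\scal{Sh}{\nabla\varphi(h)}\geq\omega-\kappa-4\omega^2.
\end{equation}
Now $L_0h=Sh+Qh+\eps(Ks,0,0)$, so \eqref{e:bounds} and \eqref{e:gain} yield
\begin{align*}
\scal{L_0h}{J_Kh}
&\geq\omega^2+\eps\kappa+\eps(\omega-\kappa-4\omega^2)
-6\eps\omega^2-6\eps^2\omega\\
&=(1-10\eps)\omega^2+\eps(1-6\eps)\omega\;\geq\;\eps\omega/2.
\end{align*}
Finally, $|QJ_Kh|\leq2\omega$ by (ii), so replacing $L_0$ by $L_a$ changes the
left side by at most $2|a|\omega\leq\eps\omega/4$.
\end{proof}

The passage to nonlinear operators is simple. Let $g\colon H\to\RR$ be
$(\eps/8)$-Lipschitz and set $L^gh=L_0h+(0,0,g(s))$. Then, for all $h,h'\in E$,
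\begin{equation}\label{e:secant}
L^gh-L^gh'=L_a(h-h')\quad\text{for some $a\in H$ with $|a|\leq\eps/8$.}
\end{equation}
Indeed, take $a=(g(s)-g(s'))(s-s')/|s-s'|^2$ if $s\neq s'$, and $a=0$
otherwise.

\begin{theorem}\label{t:dual}
Let $\eta>0$. There is an equivalent norm on the separable Hilbert space $E$
that is $2$-smooth, $2$-convex and real analytic off the origin, for which
$J-\Id$ is $\eta$-Lipschitz in the Hilbert norm and $\|P\|=1$, and for which
the following hold.
\begin{enumerate}
\item There are a Lipschitz m-accretive mapping $A\colon E\to E$, a vector
$u\in E$ and a sequence $(x_n)$ in $\ran P$ such that
\[
x_n\weakly0,\qquad Ax_n\weakly u,\qquad PAx_n\to0,\qquad u\neq A0.
\]
\item The operators $A_1=A$, $A_2=\NC_P$ and $A_1+A_2$ are all m-accretive,
and there are sequences for which \eqref{e:KT} holds but \textup{(a)} fails.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the norm $\|\cdot\|_K$ with $64\eps\leq\eta$ and $Ke_n=2^{-n}e_n$.
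Lemma~\ref{l:norm} gives the stated properties of the norm. Let $A=L^g$ with
$g(s)=\frac{\eps}{8}(1+|s|^2)^{-1}$. By \eqref{e:secant} and
Lemma~\ref{l:norm}(iii), $A$ is accretive. Being Lipschitz, it is m-accretive.
For $x_n=(e_n,0,0)$,
\[
Ax_n=(\eps2^{-n}e_n,\,e_n,\,\eps/16)\weakly(0,0,\eps/16),
\qquad\text{whereas}\qquad A0=(0,0,\eps/8).
\]
This proves (i). Identifying $\ran P$ with $H$, we have
$A+\NC_P=\eps K+\NC_P$. Hence $A_2$ and $A_1+A_2$ are m-accretive by
Lemma~\ref{l:cone}. To obtain (ii), take $x_{1,n}=x_{2,n}=x_n$,
$y_{1,n}=Ax_n$ and $y_{2,n}=-QAx_n$.
\end{proof}

In this example the limit $u$ is wrong only by a small amount. We next magnify
the error while keeping the geometry under control. From now on, $K=0$ in
\eqref{e:norm} and \eqref{e:L}. We treat two cases together:
\begin{center}
\begin{tabular}{lll}
Case I: & $\|\cdot\|_\circ=\|\cdot\|_0$, & $Rh=(0,0,r)$;\\
Case II: & $\|\cdot\|_\circ$ is the dual norm of $\|\cdot\|_0$, & $Rh=(0,t,0)$.
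\end{tabular}
\end{center}
In both, $E_\circ=(E,\|\cdot\|_\circ)$ is $2$-smooth and $2$-convex. For
$\gamma>2$ and $N\geq1$, set
\begin{equation}\label{e:nu}
\nu(h)=\big(\|h\|_\circ^\gamma+N^\gamma|Rh|^\gamma\big)^{1/\gamma}.
\end{equation}
Let $Y_N$ be the space $E$ with the norm $\nu$ in Case~I, and with the dual
norm of $\nu$ in Case~II.

\begin{lemma}\label{l:amp}
In both cases, the norm $\|\cdot\|$ of $Y_N$ has the following properties.
\begin{enumerate}
\item $\|h\|\geq|Ph|=\|Ph\|$ for every $h\in E$.
\item $Y_N$ in Case~I, and $Y_N^*$ in Case~II, embeds isometrically in
$\ell_\gamma(E_\circ)$. The Banach--Mazur distance from $Y_N$ to $\ell_2$ is at
most $2^{1/2-1/\gamma}\sqrt{(1+2\eps)/(1-2\eps)}$.
\item There is $\tau>0$ such that $\tau\|(0,0,1)\|\geq N/2$ and
$\tau\|(0,t,0)\|\leq|t|$ for every $t\in H$.
\item There is $M>0$ such that $L_a+MQ$ is accretive on $Y_N$ whenever
$|a|\leq\eps/8$.
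\end{enumerate}
\end{lemma}
\begin{proof}
(i): This says that $P$ has norm one and that the norm agrees with $|\cdot|$
on $\ran P$. It holds for $\|\cdot\|_0$. It passes to dual norms because $P$
is self-adjoint, and from $\|\cdot\|_\circ$ to $\nu$ because $RP=0$.

(ii): Let $\iota$ be a linear isometry from $(\ran R,|\cdot|)$ into the
Hilbert subspace $\ran P$ of $E_\circ$. Then
$h\mapsto(h,N\iota Rh,0,0,\ldots)$ embeds $(E,\nu)$ isometrically in
$\ell_\gamma(E_\circ)$. For the distance, compare $\nu(h)$ with
$(|h|^2+N^2|Rh|^2)^{1/2}$ by means of Lemma~\ref{l:norm}(i).

(iii): Note that $\frac12|h|\leq\|h\|_\circ\leq2|h|$. In Case~I take $\tau=1$
and use $\varphi(0,t,0)=0$. In Case~II take $\tau=N$. There
$\nu(h)\geq N|Rh|$ gives $\|(0,t,0)\|\leq|t|/N$, while
$\|(0,0,1)\|\geq1/\nu(0,0,1)\geq1/2$.

(iv): Let $T=L_a$ in Case~I and $T=L_a^*$ in Case~II, and let $J_\circ$ be the
duality mapping of $E_\circ$. Then $|T|\leq3$, and for all $h\in E$,
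\begin{equation}\label{e:both}
\scal{Th}{J_\circ h}\geq\tfrac{\eps}{16}|h||Qh|,
\qquad \scal{Qh}{J_\circ h}\geq0.
\end{equation}
In Case~I this follows from Lemma~\ref{l:norm}(ii) and (iii). In Case~II we
have $J_\circ=J_0^{-1}$. Writing $h=J_0h'$, the two pairings in \eqref{e:both}
become $\scal{L_ah'}{J_0h'}$ and $\scal{Qh'}{J_0h'}$. Since $|h|\leq2|h'|$ and
$|Qh|\leq2|Qh'|$, the same lemma applies.

Let $|h|=1$ and $\rho=|Rh|\leq|Qh|$. The duality mapping of $\nu$ sends $h$ to
a positive multiple of
$\xi=\|h\|_\circ^{\gamma-2}J_\circ h+N^\gamma\rho^{\gamma-2}Rh$. By
\eqref{e:both} and $\scal{Qh}{Rh}=\rho^2$,
\[
\scal{(T+MQ)h}{\xi}\geq
\rho\Big(2^{2-\gamma}\frac{\eps}{16}+N^\gamma\rho^{\gamma-2}(M\rho-3)\Big).
\]
The right side is nonnegative if $\rho\geq3/M$. Because $\gamma>2$, we can
choose $M$ so large that
$3N^\gamma(3/M)^{\gamma-2}\leq2^{2-\gamma}\eps/16$, and then it is nonnegative
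for $\rho<3/M$ too. Thus $T+MQ$ is accretive for $\nu$, with $M$ independent
of $a$. This settles Case~I. In Case~II, the operators
$(\Id+\lambda(L_a^*+MQ))^{-1}$, $\lambda>0$, are everywhere defined and have
norm at most one on $Y_N^*$. Their adjoints $(\Id+\lambda(L_a+MQ))^{-1}$ then
have norm at most one on $Y_N$, as required.
\end{proof}

\begin{theorem}\label{t:main}
Let $1<p\leq2\leq q<\infty$ with $(p,q)\neq(2,2)$, and let $\eta>0$. There
exist a $p$-smooth and $q$-convex space $X$ that is $(1+\eta)$-isomorphic to
$\ell_2$, a norm-one projection $\Pi$ of $X$ onto a subspace $C$ isometric to
$\ell_2$, and a bounded linear operator $U\colon C\to\ker\Pi$ with the
following property. For every nonempty closed set $Z\subseteq C$, there is an
at most single-valued m-accretive operator $A$ on $X$ such that
\[
C\cap\dom A=Z\qquad\text{and}\qquad Ax=Ux\quad\text{for all }x\in Z.
\]
In particular, $\zer(A+\NC_\Pi)=Z$.
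\end{theorem}
\begin{proof}
If $q>2$, work in Case~I with $2<\gamma\leq q$. Otherwise $p<2$, and we work
in Case~II with $2<\gamma\leq p/(p-1)$. Take $\gamma-2$ and $\eps$ so small
that the bound in Lemma~\ref{l:amp}(ii) is less than $1+\eta$. For $k\geq1$,
put $\alpha_k=2^{-k/2}$ and $N_k=1/\alpha_k$, and let $\tau_k$ and $M_k$ be
the constants that Lemma~\ref{l:amp} provides for $N=N_k$. Define
\[
X=\Big(\bigoplus_{k\geq1}Y_{N_k}\Big)_{\ell_2}.
\]
This space is $(1+\eta)$-isomorphic to $\ell_2$. Moreover, $X$ in Case~I, and
$X^*$ in Case~II, embeds isometrically in $\ell_2(\ell_\gamma(E_\circ))$,
which is $2$-smooth and $\gamma$-convex by two applications of
Fact~\ref{f:geom}(ii). Using Fact~\ref{f:geom}(i) in Case~II, we conclude that
$X$ is $p$-smooth and $q$-convex.

For $s\in H$ and $x=((s_k,t_k,r_k))_k\in X$, set
\[
Vs=\big((\alpha_ks,0,0)\big)_k,\qquad
\Pi x=V\Big(\sum_k\alpha_ks_k\Big),\qquad
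UVs=\big(\tau_k(0,\alpha_ks,0)\big)_k.
\]
We have $\sum_k\alpha_k^2=1$. So Lemma~\ref{l:amp}(i) and the Cauchy--Schwarz
inequality show that $V$ is an isometry and that $\Pi$ is a norm-one
projection onto $C=V(H)$. By Lemma~\ref{l:amp}(iii), $U$ maps $C$ into
$\ker\Pi$ with norm at most one.

Given $Z$, put $Z_0=V^{-1}(Z)$ and
\[
g_k(s)=\tfrac{\eps}{8}\dist(s,\alpha_kZ_0),\qquad
G_k=\tau_k\big(L^{g_k}+M_kQ\big).
\]
By \eqref{e:secant} and Lemma~\ref{l:amp}(iv), the Lipschitz mapping $G_k$ is
accretive on $Y_{N_k}$, hence m-accretive. For $x=(h_k)_k\in X$, let
$Ax=(G_kh_k)_k$ if this sequence belongs to $X$, and let $Ax=\varnothing$
otherwise. The norm form of accretivity, applied in each coordinate, shows
that $A$ is accretive. For $s\in H$,
\begin{equation}\label{e:onC}
G_k(\alpha_ks,0,0)=\tau_k\alpha_k\big(0,\,s,\,\tfrac{\eps}{8}\dist(s,Z_0)\big).
\end{equation}
If $s\in Z_0$, this gives $AVs=UVs$. If $s\notin Z_0$, then by
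Lemma~\ref{l:amp}(iii) the norm of \eqref{e:onC} is at least
$\frac{\eps}{16}\dist(s,Z_0)-\alpha_k|s|$. This bound has a positive limit as
$k\to\infty$, so $Vs\notin\dom A$.

It remains to check that $\Id+A$ is surjective. Pick $(h_k^0)_k\in Z$, which
lies in $\dom A$. Given $(f_k)_k\in X$, put $h_k=(\Id+G_k)^{-1}f_k$. Then
\[
\|h_k-h_k^0\|\leq\|f_k-h_k^0-G_kh_k^0\|,
\]
and the right side is square summable. Thus $x=(h_k)_k\in X$, and
$(G_kh_k)_k=(f_k-h_k)_k\in X$. Hence $x+Ax=(f_k)_k$.
\end{proof}

\begin{corollary}\label{c:nozero}
On the space $X$ of Theorem~\ref{t:main} there are m-accretive operators $A_1$
and $A_2$, the second with linear graph, and sequences satisfying \eqref{e:KT}
with $x_{1,n}=x_{2,n}$, such that
\[
z\notin\dom A_1\qquad\text{and}\qquad\zer(A_1+A_2)=\varnothing.
\]
\end{corollary}
\begin{proof}
Let $Z$ be the unit sphere of $C$, and let $A_1$ be the operator given by
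Theorem~\ref{t:main}. Take an orthonormal basis $(x_n)$ of $C$ and define
$W\colon C\to C$ by $Wx_n=2^{-n}x_n$. By Lemma~\ref{l:cone}, $A_2=W+\NC_\Pi$
is m-accretive. The sequences
\[
x_{1,n}=x_{2,n}=x_n,\qquad y_{1,n}=Ux_n,\qquad y_{2,n}=Wx_n-Ux_n
\]
satisfy \eqref{e:KT} with $z=w_1=w_2=0$, and $0\notin\dom A_1$. If
$0\in A_1x+A_2x$, then $x\in Z$, and applying $\Pi$ gives $Wx=0$. This is
impossible because $W$ is injective.
\end{proof}

The next result shows that the sum in Corollary~\ref{c:nozero} cannot be made
m-accretive, and that the pair $(p,q)=(2,2)$ has to be excluded. We need an
inequality due to Bruck \cite[Theorem~2.1]{Bruck}.

\begin{fact}\label{f:Bruck}
Let $B\subseteq X$ be bounded, closed and convex. There is a continuous,
strictly increasing, convex function $\psi\colon[0,\infty)\to[0,\infty)$ with
$\psi(0)=0$ such that, for every nonexpansive $F\colon B\to X$ and every
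finite convex combination $\sum_j\theta_jv_j$ of points of $B$,
\[
\psi\Big(\Big\|F\Big(\sum_j\theta_jv_j\Big)-\sum_j\theta_jFv_j\Big\|\Big)
\leq\max_{j,k}\big(\|v_j-v_k\|-\|Fv_j-Fv_k\|\big).
\]
\end{fact}

\begin{theorem}\label{t:pos}
Let $A_1,\ldots,A_m$ be m-accretive operators on a uniformly convex and
uniformly smooth space $X$, and suppose that \eqref{e:KT} holds.
\begin{enumerate}
\item If $A_1+\cdots+A_m$ is m-accretive, then \textup{(b)} holds.
\item If $X$ is $2$-smooth and $2$-convex, then \textup{(c)} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $x_n=x_{1,n}$ and $\beta=\sup_{i,n}\|y_{i,n}\|$. For $\lambda>0$, the
Yosida approximations $A_{i,\lambda}=(\Id-(\Id+\lambda A_i)^{-1})/\lambda$ are
Lipschitz and accretive. So is $T_\lambda=\sum_iA_{i,\lambda}$, and hence
$F_\lambda=(\Id+T_\lambda)^{-1}\colon X\to X$ is nonexpansive.

Fix $\lambda$ and a bounded sequence $(u_n)$, and set
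\[
a_{i,n}=A_{i,\lambda}u_n,\qquad d_n=u_n-x_n,\qquad
\Delta_{i,n}=Jd_n-J(d_n-\lambda a_{i,n}).
\]
The pair $(u_n-\lambda a_{i,n},a_{i,n})$ lies in $\gr A_i$. Since
$x_{i,n}-x_n\to0$, accretivity and the uniform continuity of $J$ on bounded
sets give $\scal{a_{i,n}-y_{i,n}}{J(d_n-\lambda a_{i,n})}\geq o(1)$ as
$n\to\infty$. Summing over $i$, we obtain
\begin{equation}\label{e:basic}
\sum_i\big(\scal{a_{i,n}}{\Delta_{i,n}}-\beta\|\Delta_{i,n}\|\big)
\leq\Big\langle T_\lambda u_n-\sum_iy_{i,n},\,Jd_n\Big\rangle+o(1).
\end{equation}
Each $\scal{a_{i,n}}{\Delta_{i,n}}$ is nonnegative, because $J$ is monotone.

(i): Consider, more generally, bounded sequences $(x_{i,n},y_{i,n})\in\gr A_i$
with $x_{i,n}-x_n\to0$ and $\sum_iy_{i,n}\to v$ for some $v\in X$. Inequality
\eqref{e:basic} is still valid for them. We claim that
\begin{equation}\label{e:claim}
\zeta(\lambda):=\limsup_n\|F_\lambda(x_n+v)-x_n\|\to0
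\quad\text{as }\lambda\downarrow0.
\end{equation}
Take $u_n=F_\lambda(x_n+v)$. Then $T_\lambda u_n=v-d_n$, and \eqref{e:basic}
becomes
\begin{equation}\label{e:basic2}
\|d_n\|^2+\sum_i\scal{a_{i,n}}{\Delta_{i,n}}
\leq\beta\sum_i\|\Delta_{i,n}\|+o(1).
\end{equation}
As $(\Id+\lambda A_i)^{-1}$ is nonexpansive,
$\|d_n-\lambda a_{i,n}\|\leq\|d_n\|+\lambda\beta+o(1)$. For $\lambda\leq1$,
\eqref{e:basic2} therefore gives $\|d_n\|^2\leq m\beta(2\|d_n\|+\beta)+o(1)$.
So there is one ball that, for each $\lambda\in(0,1]$, contains $d_n$ and
$d_n-\lambda a_{i,n}$ for all large $n$. Returning to \eqref{e:basic2}, we
find that $\limsup_n\scal{\lambda a_{i,n}}{\Delta_{i,n}}=O(\lambda)$. Uniform
monotonicity of $J$ on this ball gives $\limsup_n\|\lambda a_{i,n}\|\to0$ as
$\lambda\downarrow0$, and uniform continuity then gives
$\limsup_n\|\Delta_{i,n}\|\to0$. Now \eqref{e:claim} follows from
\eqref{e:basic2}.

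Apply \eqref{e:claim} to the sequences in \eqref{e:KT}, for which $v=0$. The
point $z$ lies in the closed convex hull of every tail of $(x_n)$. Hence
Fact~\ref{f:Bruck} yields
\[
\|F_\lambda z-z\|\leq\zeta(\lambda)+\psi^{-1}(2\zeta(\lambda))\to0.
\]
On the other hand, since the sum is m-accretive, we can write $z=u+v$ with
$v=\sum_iv_i$ and $v_i\in A_iu$. Applied to the constant sequences $(u,v_i)$,
\eqref{e:claim} says that $F_\lambda z\to u$. Thus $u=z$ and $v=0$, which is
(b).

(ii): By Fact~\ref{f:geom}(iii), $J$ is $\Lambda$-Lipschitz and $\mu$-strongly
monotone for some $\Lambda,\mu>0$. Fix a free ultrafilter $\mathcal U$ on
$\mathbb N$ and set $f(u)=\lim_{\mathcal U}\frac12\|u-x_n\|^2$. This function
is convex, continuous and coercive, so it has a minimizer $c$. Since $J$ is
Lipschitz, $f$ is differentiable, and $\nabla f(u)$ is the weak limit of
$J(u-x_n)$ along $\mathcal U$. From $\nabla f(c)=0$ we get
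$\scal{u-c}{\nabla f(u)}\geq\mu\|u-c\|^2$ for all $u\in X$.

Put $c_\lambda=F_\lambda c$ and $a_i^\lambda=A_{i,\lambda}c_\lambda$, so that
$\sum_ia_i^\lambda=c-c_\lambda$. Use \eqref{e:basic} with the constant
sequence $u_n=c_\lambda$ and pass to the limit along $\mathcal U$:
\[
\lambda\sum_i\big(\mu\|a_i^\lambda\|^2-\Lambda\beta\|a_i^\lambda\|\big)
\leq\scal{c-c_\lambda}{\nabla f(c_\lambda)}
\leq-\mu\|c_\lambda-c\|^2.
\]
Consequently the $a_i^\lambda$ are bounded independently of $\lambda$, and
$c_\lambda\to c$ as $\lambda\downarrow0$. Along some sequence
$\lambda\downarrow0$ we have $a_i^\lambda\weakly v_i$ for every $i$, and
$\sum_iv_i=0$. The pairs $(c_\lambda-\lambda a_i^\lambda,a_i^\lambda)$ lie in
$\gr A_i$, and their first components converge to $c$ in norm. Hence
$\scal{v_i-y}{J(c-x)}\geq0$ for all $(x,y)\in\gr A_i$. By maximality
$v_i\in A_ic$, so $c$ is a zero of the sum.
\end{proof}

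\begin{corollary}\label{c:sharp}
Let $1<p\leq2\leq q<\infty$ and $m\geq2$, and consider all $m$-tuples of
m-accretive operators on all $p$-smooth and $q$-convex spaces.
\begin{enumerate}
\item Whatever $p$ and $q$ are, \eqref{e:KT} does not imply \textup{(a)}, even
if the sum is required to be m-accretive.
\item \eqref{e:KT} implies \textup{(c)} throughout this class if and only if
$p=q=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
A space that is $2$-smooth and $2$-convex is also $p$-smooth and $q$-convex.
Combine Theorem~\ref{t:dual}, Corollary~\ref{c:nozero} and
Theorem~\ref{t:pos}(ii), taking $A_3=\cdots=A_m=0$ in the two examples.
\end{proof}

\begin{remark}
Theorem~\ref{t:dual}(i) refutes the accretive analogue of
\cite[Theorem~2]{B09}. Theorem~\ref{t:dual}(ii) does the same for
\cite[Corollary~3]{B09} and for the weaker \cite[Proposition~A.1]{ES}. For the
primal conclusion (b), Theorem~\ref{t:pos}(i) and Corollary~\ref{c:nozero}
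show that Eckstein and Svaiter's assumption on the sum is sufficient and, in
contrast to the Hilbert case, cannot be dropped.

The closest later results known to us are the multi-operator demiclosedness
principles of Bauschke \cite[Theorem~3.1]{B11} and of Bartz, Campoy and Phan
\cite{BCP}. Both are set in Hilbert space. The first is the implication
\eqref{e:KT}$\Rightarrow$(a) written for the resolvents $(\Id+A_i)^{-1}$ at
the points $x_{i,n}+y_{i,n}$. Resolvents of m-accretive operators are firmly
nonexpansive \cite{BR}, so Theorem~\ref{t:dual} shows that this principle,
unlike Browder's \cite{Browder}, does not hold in all uniformly convex spaces.
We are not aware of an earlier counterexample.
\end{remark}

\begin{remark}
For $m=2$, only one step of the proof in \cite{B09} breaks down in $X$.
Suppose that the reflected resolvents $R_i=2(\Id+A_i)^{-1}-\Id$ are
nonexpansive. Then so is the mapping $(v_1,v_2)\mapsto(R_2v_2,R_1v_1)$ on
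$X\oplus_2X$, and by \eqref{e:KT} the points
$(x_{1,n}+y_{1,n},x_{2,n}+y_{2,n})$ are approximate fixed points of it. By
Browder's principle their weak limit is a fixed point, and this is (a). In
Hilbert space the $R_i$ are always nonexpansive. Our examples show that
nonexpansiveness of the resolvents cannot take the place of this property.
\end{remark}

\begin{remark}
The algorithms of \cite{ES} depend on the convexity of the extended solution
set $\{(z,w_1,\ldots,w_m)\mid w_i\in A_iz,\ \sum_iw_i=0\}$. In Hilbert space,
$\zer(A_1+A_2)$ is accordingly convex even if the sum is not maximal; see also
\cite{BBHM}. For the pair $(A,\NC_\Pi)$ in Theorem~\ref{t:main}, the extended
solution set is $\{(z,Uz,-Uz)\mid z\in Z\}$. It is thus a linear copy of an
arbitrary nonempty closed subset of $\ell_2$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{t:pos} uses two classical ideas: the method of
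Br\'ezis, Crandall and Pazy \cite{BrCP} of bounding Yosida approximations, and
Edelstein's asymptotic centers \cite{Edelstein}. The zero $c$ found in part
(ii) is an asymptotic center of $(x_{1,n})$. If $X$ also has the Opial
property, then $c=z$ and (b) holds. We do not know whether \eqref{e:KT}
implies (b) in every $2$-smooth and $2$-convex space when the sum is not
m-accretive.
\end{remark}

\end{document}
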